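\documentclass[12pt,a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ER}{{\it ER}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\scrI}{{\mathscr I}}
\newcommand{\contig}{\mathrel{\vartriangleleft}}
\newcommand{\aut}{\operatorname{aut}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A converse to remote contiguity\\for increasing graph properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An event of probability $o(e^{-L})$ in the Erd\H os-R\'enyi graph with edge
probability $\lambda/n$ stays negligible under every perturbation that is
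remotely contiguous at rate $e^{-L}$. We ask how far any argument can enlarge
this range, when the event is increasing and invariant under isomorphism and
the perturbed graph has independent edges. For $\lambda\leq1$ and
$\log n\leq L\leq n^{1/4}$, the limit is the rate $\exp(-n^{1/3}L^{2/3})$, up
to powers of $\log n$ in the exponent. We construct one explicit inhomogeneous
graph at that rate, in which each increasing graph property of original
probability at least $e^{-L}$ has probability tending to one, and we give a
property showing that the rate is optimal. For $\lambda>1$ and $L=n^{o(1)}$,
each such property is made typical by some perturbation at rate
$\exp(-n^{7/8+o(1)})$; we do not determine the optimal exponent in that case.
Both conclusions fail for decreasing properties and for increasing events that
depend on vertex labels.\\[.3em]
{\bf Keywords} random graphs, remote contiguity, monotone graph properties,
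critical window, influences\\
{\bf MSC} 05C80, 60C05, 60G30, 60J80.
\end{abstract}

\section{Stability of asymptotic graph properties}
\label{sec:intro}

Let $P_n$ be the law of the Erd\H os-R\'enyi (\ER) graph on $n$ vertices with
edge probability $\lambda/n$. A limit theorem states that $P_n(A_n)\to0$ for
certain exceptional events $A_n$, and one would like to know for which other
laws $Q_n$ it remains true. \citet{Janson10} characterized the graphs with
independent edges that inherit all such theorems. \citet{KR24} reach larger
perturbations through \emph{remote contiguity} \citep{Kleijn21}. For
$\rho_n\to\infty$, one writes $Q_n\contig e^{\rho_n}P_n$, and speaks of rate
$e^{-\rho_n}$, if for all events $B_n$,
\begin{equation}
\label{eq:rc}
P_n(B_n)=o(e^{-\rho_n})\quad\Rightarrow\quad Q_n(B_n)=o(1).
\end{equation}
A theorem with a polynomially small error probability therefore survives
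perturbations with $\rho_n$ of order $\log n$.

\citet[subsection~4.3]{KR24} also find that this guarantee can be far from the
truth. At $\lambda=1$ it preserves the size of the largest component under
changes of $\lambda$ of order $(\log n/n)^{1/2}$. The critical window has
width $n^{-1/3}$, which corresponds to $\rho_n$ of order $n^{1/3}$. They
attribute the difference to features of the event other than its probability.
This leaves open how much can be gained from such features.

\subsection{Limits to the perturbation of graph sequences}

We study this question for \emph{increasing graph properties}, that is, events
preserved by relabelling vertices and by adding edges. Upper deviations of the
largest component are of this type, in every regime. Our main result says
that, for $\lambda\leq1$, the order $n^{1/3}$ seen in the critical window is
the most that can be gained from a polynomial error probability, up to
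logarithms.

More precisely, let $\lambda\leq1$ and $\log n\leq L\leq n^{1/4}$, and let
$Q_n$ have independent edges with probabilities
\begin{equation}
\label{eq:universal}
q_{n,ij}=\min\Bigl\{1,\ \frac{\lambda+(L/n)^{1/3}\log^4n}{n}
+\frac{n^{1/3}L^{2/3}\log^7n}{ij}\Bigr\}.
\end{equation}
Theorem~\ref{thm:universal} shows that
$Q_n\contig\exp(n^{1/3}L^{2/3}\log^{11}n)P_n$ and that, for \emph{every}
sequence of increasing graph properties,
\begin{equation}
\label{eq:converse}
P_n(A_n)\geq e^{-L}\quad\Rightarrow\quad Q_n(A_n)\to1.
\end{equation}
Theorem~\ref{thm:sharp} shows that this is sharp up to the power of the
logarithm. It gives an increasing graph property with $P_n(A_n)\geq e^{-L}$
that is negligible in all graphs with independent edges at rate
$\exp(-n^{1/3}L^{2/3}/\log^3n)$. That example works for all $\lambda>0$. For
$\lambda>1$ our converse is weaker: when $L=n^{o(1)}$,
theorem~\ref{thm:super} achieves (\ref{eq:converse}) at rate
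$\exp(-n^{7/8+o(1)})$, with a perturbation that depends on $A_n$. For
comparison, a fixed change of $\lambda$ has $\rho_n$ of order $n$.

The closest earlier results concern boosting a monotone function by fixing
some of its variables. For general functions, the theorem of \citet{KKL88}
and its extensions to other product measures \citep{Filmus19,CG26} provide
coalitions containing a vanishing fraction of the variables. Polynomial
savings are impossible in that generality \citep{BL89,AL93}. For graph
properties, the bound on threshold widths of \citet{FK96}, recently improved
to the optimal order $\log^{-2}n$ \citep{OpenAI26}, is additive in the edge
probability and does not resolve the scale $1/n$. On that scale,
\citet{Friedgut99} showed that a graph property of bounded total influence is
boosted by planting a bounded graph. If the total influence is $I$,
\citet[theorem~1.4]{KLLM19}, sharpening a theorem of Bourgain, find $O(I)$
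variables that raise a non-degenerate probability by $e^{-O(I)}$. Our problem
requires us to treat $I$ as large as a power of $n$, and to raise the
probability from $e^{-L}$ to $1-o(1)$. The question is also related to
mean-field approximation in large deviations \citep{CD16}, where product
measures nearly attain the cost $L$ of an event under a complexity condition.
We impose no such condition, and bound the largest possible discrepancy.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:critical} proves the
sharp result for $\lambda\leq1$ and shows that the assumptions on $A_n$ are
needed. Section~\ref{sec:super} treats arbitrary $\lambda$ by a different
argument, and section~\ref{sec:disc} discusses what remains open. Standard
inequalities are stated in appendix~\ref{app:ineq}, and
appendix~\ref{app:squeeze} proves a comparison lemma used in both
constructions.

\section{Graph properties and inhomogeneous \ER\ graphs}
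\label{sec:prelim}

Throughout, $\lambda>0$ is fixed, $p=\lambda/n$, and $n$ is large. Constants
may depend on $\lambda$, and we often omit the index $n$ from sequences such
as $L$ and $A$. The class $\scrI$ consists of the sequences $(Q_n)$ of laws of
graphs on $[n]$ with independent edges, with probabilities $q_{ij}\in[0,1]$.

\begin{definition}
A sequence of events $(A_n)$ is \emph{$\rho_n$-stable} if $Q_n(A_n)\to0$ for
every $(Q_n)\in\scrI$ such that $Q_n\contig e^{\rho_n}P_n$.
\end{definition}

By (\ref{eq:rc}), $P_n(A_n)=o(e^{-L})$ implies $L$-stability. We need only the
following rough description of the perturbations involved. Part {\it (ii)} is
the Hellinger obstruction of \citet[subsection~3.2]{KR24}.

\begin{lemma}
\label{lem:rate}
Let $(Q_n)\in\scrI$ and $\rho_n\to\infty$.
\begin{itemize}
\item[(i)] Suppose $q_{ij}=\min\{1,p+\epsilon/n+b_{ij}\}$ with
$\epsilon,b_{ij}\geq0$, and
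$n\epsilon^2+\log n\sum_{i<j}b_{ij}=o(\rho_n)$. Then
$Q_n\contig e^{\rho_n}P_n$.
\item[(ii)] If $Q_n\contig e^{\rho_n}P_n$, then
$\sum_{i<j}(\sqrt{q_{ij}}-\sqrt p)^2\leq\rho_n+O(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $q\geq p$, the Kullback-Leibler divergence of Bernoulli$(q)$ from
Bernoulli$(p)$ is at most $(q-p)^2/(p(1-p))$. By convexity it is also at most
$(q-p)\log(1/p)/(1-p)$. Use the first bound when $b_{ij}\leq\epsilon/n$ and
the second otherwise. This gives $\mathrm{KL}(Q_n\|P_n)=o(\rho_n)$, and
{\it (i)} follows from
$Q_n(B)\log(1/P_n(B))\leq\mathrm{KL}(Q_n\|P_n)+\log2$.

Let $\alpha_n$ be the Hellinger affinity and
$B_n=\{dQ_n/dP_n>e^{\rho_n}\}$. Then $P_n(B_n)\leq e^{-\rho_n/2}\alpha_n$ and
$Q_n(B_n^c)\leq e^{\rho_n/2}\alpha_n$. Remote contiguity thus requires
$\liminf e^{\rho_n/2}\alpha_n>0$. Since
$\alpha_n\leq\exp(-\frac12\sum_{i<j}(\sqrt{q_{ij}}-\sqrt p)^2)$, we obtain
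{\it (ii)}.
\end{proof}

It is convenient to let the number of vertices vary. For an increasing graph
property $A$ on $[n]$, let $\bar A$ be the class of finite graphs that contain
a copy of some member of $A$ with its isolated vertices removed. This class is
increasing and ignores isolated vertices. On graphs with vertex set $[n]$ it
coincides with $A$.

\section{Stability in subcritical and critical \ER\ graphs}
\label{sec:critical}

In subsections~\ref{sub:forest} and~\ref{sub:universal} we assume that
$\lambda\leq1$, that $\log n\leq L\leq n^{1/4}$, and that $A$ is an increasing
graph property with $P_n(A)\geq e^{-L}$. All estimates are uniform in $A$. Put
\[
\begin{gathered}
\delta=(L/n)^{1/3},\qquad R=n^{1/3}L^{2/3}=L/\delta=n\delta^2,\qquad
r=\frac p{1-p},\\
\kappa=\min\{\lambda,1-2\delta\},\qquad \ell=\lceil40L\log n\rceil,\qquad
L'=500L\log^2n.
\end{gathered}
\]
Note that $\delta\leq n^{-1/4}$ and $L^2\leq R$.

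We first replace the \ER\ graph by a small core and a family of independent
branching processes. After their parameters are raised by a factor of at most
$1+\delta$, conditioning on $\bar A$ leaves about $L/\delta$ pivotal vertices,
up to logarithms. Everything else can then be regrown \emph{without}
conditioning. The second term of (\ref{eq:universal}) accommodates the core
and the pivotal vertices, and the first term supplies the regrown trees. Their
costs, $L/\delta$ and $n\delta^2$, are equal by the choice of $\delta$.

\subsection{Reduction to a random forest}
\label{sub:forest}

The \emph{surplus} of a graph is the number of edges outside a spanning
forest. Its \emph{core} is its maximal subgraph of minimum degree at least
two, possibly empty, and has the same surplus. We bound the surplus through
the usual exploration process, as in \citet{Aldous97}.

\begin{lemma}
\label{lem:surplus}
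Under $P_n$, the surplus exceeds $\ell$ with probability at most $2e^{-3L}$.
There are at most $n^{10\ell}$ isomorphism types of cores with at most $n$
vertices and surplus at most $\ell$.
\end{lemma}
\begin{proof}
At step $i=1,\dots,n$, take an active vertex, or an unseen vertex if none is
active. Reveal its edges to the unseen vertices, make the $\xi_i$ neighbours
found active, and retire it. Given the past, $\xi_i$ is dominated by
$\mathrm{Bin}(n-i,1/n)$. So for $0\leq\theta\leq1$, the conditional mean of
$e^{\theta(\xi_i-1)}$ is at most $\exp(\theta^2-\theta i/n)$. With
$\theta=t/(2n)$ we obtain, for $s\leq t$,
\[
\PP\Bigl(\sum_{i=s}^t(\xi_i-1)\geq\frac{10Ln}t\Bigr)\leq e^{-5L}.
\]
Except with probability $n^2e^{-5L}\leq e^{-3L}$, at most $1+10Ln/t$ vertices
are therefore active after step $t$, for all $t$. A pair goes unexamined only
if one of its vertices is active when the other is taken. Hence at most
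$12Ln\log n$ pairs go unexamined. The surplus is the number of edges among
them, and Chernoff's bound gives the first assertion.

In a core of surplus at most $\ell$, suppress the vertices of degree two,
keeping one on each component that is a cycle. The resulting multigraph has at
most $3\ell$ edges. Listing the endpoints and the original length of each edge
gives at most $(n^3+1)^{3\ell}\leq n^{10\ell}$ possibilities.
\end{proof}

Write $\mathrm{GW}(x)$ for the Galton-Watson tree with Poisson$(x)$ offspring.
For a core $C$ and $0<\tau\leq1+\delta$, let $M_{C,\tau}$ be the law of the
following random graph. Give each vertex of $C$ the label $\kappa$. Add one
new vertex with label $x$ for each point $x$ of a Poisson process on
$(0,\kappa)$ with intensity $\tau(1-x)\,dx/r$. Finally, make each vertex with
label $x$ the root of an independent $\mathrm{GW}(\tau x)$ tree. All these
trees are finite, since $\tau\kappa\leq1-\delta$.

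\begin{lemma}
\label{lem:forest}
There is a core $C$ with surplus at most $\ell$ and at most $L'/\delta$
vertices, such that $M_{C,1}(\bar A)\geq e^{-L'}$.
\end{lemma}
\begin{proof}
Grow independent $\mathrm{GW}(x)$ trees from $v$ numbered roots, and number
the other vertices uniformly at random. Each numbered outcome with $j$
non-root vertices has probability $x^je^{-x(j+v)}/j!$. In particular, under
$M_{C,1}$ the numbers of components isomorphic to the various trees $T$ are
independent Poisson variables. If $T$ has $t$ vertices, the mean is
\[
\int_0^\kappa\frac{1-x}r\,\frac{t\,x^{t-1}e^{-tx}}{\aut(T)}\,dx
=\frac{(\kappa e^{-\kappa})^t}{r\aut(T)}.
\]
Let $G$ be a graph on $n$ vertices with $N$ tree components, whose core is $C$
and has $v$ vertices. Let $G_0$, with $v+j$ vertices, be the union of the
other components. There are $j!\aut(C)/\aut(G_0)$ numbered outcomes on $C$
isomorphic to $G_0$. The isomorphism class $[G]$ thus has probabilities
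\[
\begin{split}
M_{C,1}([G])&=\frac{\aut(C)}{\aut(G)}\,(\kappa e^{-\kappa})^n\,
\kappa^{-v}\,r^{-N}\,e^{-(\kappa-\kappa^2/2)/r},\\
P_n([G])&=\frac{n!}{\aut(G)}\,r^{e(G)}(1-p)^{\binom n2}.
\end{split}
\]
Since $e(G)+N=n+e(C)-v\geq n$ and $r\leq1$, we have
$P_n([G])\leq B\kappa^vM_{C,1}([G])$, where
\[
B=n!\,r^n(1-p)^{\binom n2}(\kappa e^{-\kappa})^{-n}e^{(\kappa-\kappa^2/2)/r}.
\]
By Stirling's formula,
\[
\log B=n\int_\kappa^\lambda(1-x)\Bigl(\frac1x-\frac1\lambda\Bigr)dx+O(\log n)
=O(n\delta^3+\log n)=O(L).
\]
Sum over the classes in $A$ with surplus at most $\ell$. By
lemma~\ref{lem:surplus}, some $C$ satisfies
$\kappa^vM_{C,1}(\bar A)\geq e^{-L}/(2Bn^{10\ell})\geq e^{-L'}$. As
$\kappa\leq e^{-\delta}$, both assertions follow.
\end{proof}

Fix this core, and call the vertices outside $C$ \emph{free}. For a free
vertex $z$ of a configuration $F$, let $T_z$ consist of $z$ and its
descendants. If $F\in\bar A$, call $z$ \emph{pivotal} when
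$F-T_z\notin\bar A$. The free ancestors of a pivotal vertex are pivotal. Let
$S(y)$ be the total number of vertices in the trees with label at least $y$.

\begin{lemma}
\label{lem:mu}
For some $\tau\in[1,1+\delta]$, the expected number of pivotal vertices under
$\mu=M_{C,\tau}(\,\cdot\mid\bar A)$ is at most $2L'/\delta$. Moreover, there
is a constant $c_1$ such that, with $\mu$-probability $1-o(1)$:
\begin{itemize}
\item[(i)] $S(y)\leq(\kappa-y)/r+c_1n\delta\log^2n$ for all
$0\leq y\leq\kappa$, and in particular $S(0)\leq2n$;
\item[(ii)] the vertices with more than $\log n$ children have at most $3L'$
children in total.
\end{itemize}
\end{lemma}
\begin{proof}
Put $u(\tau)=M_{C,\tau}(\bar A)$ and let $\Pi$ count the pivotal vertices.
Delete each free vertex independently with probability $\eta$, together with
its descendants. This turns $M_{C,\tau}$ into $M_{C,(1-\eta)\tau}$. Hence $u$
is non-decreasing, and
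\[
u(\tau)-u((1-\eta)\tau)\geq
\EE_{M_{C,\tau}}\bigl[1_{\bar A}\,(1-(1-\eta)^\Pi)\bigr].
\]
By Fatou's lemma, $\EE_\mu\Pi\leq\tau(\log u)'(\tau)$ wherever $u$ is
differentiable. Since $\int_1^{1+\delta}(\log u)'\leq L'$, a suitable $\tau$
exists. Also $u(\tau)\geq e^{-L'}$, so it suffices to show that {\it (i)} and
{\it (ii)} fail with $M_{C,\tau}$-probability $O(e^{-2L'})$.

Put $\theta=\delta^2/2$ and $a(x)=\theta/(1-x-3\delta/2)$. For $x\leq\kappa$
we have $a(x)\leq\delta$ and
\[
\theta+\tau x\,a(x)\leq a(x)-a(x)^2/2\leq\log(1+a(x)).
\]
Induction on the number of generations gives $\EE e^{\theta|T|}\leq1+a(x)$ for
$T\sim\mathrm{GW}(\tau x)$. The trees rooted in $C$ together contribute a
factor of at most $e^{L'}$. Consequently, as $y$ decreases from $\kappa$,
\[
\exp\Bigl(\theta S(y)-L'-\frac\tau r\int_y^\kappa(1-x)a(x)\,dx\Bigr)
\]
is a supermartingale with initial mean at most one. It stays below $e^{2L'}$
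except with probability $e^{-2L'}$. Now {\it (i)} follows from
$(1-x)a(x)/\theta\leq1+6\delta/(1-x)$, from $L'/\theta=O(n\delta\log^2n)$ and
from $\kappa/r\leq n$.

A Poisson variable $\xi$ of mean at most one satisfies
$\EE\exp(\xi1_{\{\xi>\log n\}})\leq1+1/n$. Reveal the offspring numbers one at
a time. The first $2n$ of them violate {\it (ii)} with probability at most
$e^{2-3L'}$, and under {\it (i)} there are no others.
\end{proof}

We now describe the regrowth. List the trees by decreasing label, starting
with those rooted in $C$, and order the children of each vertex. Each vertex
then has an address $(i_0,\dots,i_g)$, where $i_0$ specifies its tree. Start
with $F\sim\mu$, and pass in depth-first order through the finitely many
addresses whose length and entries are at most $2n$. If the address is occupied
by a free vertex $z$ of the current configuration, act as follows.
\begin{itemize}
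\item If $z$ is pivotal, \emph{mark} it.
\item If $z$ is not pivotal, and it has no parent or its parent is pivotal or
lies in $C$, replace $T_z$ by an independent Galton-Watson tree with the same
offspring mean. Call the new tree \emph{fresh}.
\end{itemize}
Call a vertex \emph{planted} if it is marked or lies in $C$.

\begin{lemma}
\label{lem:regrow}
The final configuration $F'$ has law $\mu$, and the expected number of marks
is at most $2L'/\delta$. The parent, if any, of a marked vertex or of the root
of a fresh tree is planted. Fresh trees are not altered later, and neither is
the number of children of a planted vertex. If $F'$ has at most $2n$ vertices,
each of them is planted or lies in a fresh tree.
\end{lemma}
\begin{proof}
Given that the address $z$ is occupied, the condition for replacement depends
only on $F-T_z$. It implies that $F\in\bar A$ whatever $T_z$ may be. Under
$\mu$, given this condition and $F-T_z$, the tree $T_z$ is therefore an
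unconditioned Galton-Watson tree. So every step preserves $\mu$. The address
$z$ is marked with probability $\mu(z\text{ is pivotal})$, and
lemma~\ref{lem:mu} bounds the sum of these probabilities.

The descendants of $z$ are treated immediately after $z$. During that time
$F-T_z$ does not change, so $z$ is pivotal exactly if it was marked. If it was
marked, each child in the range of addresses is marked or replaced. If it was
not, none of its descendants is pivotal, and no action is taken at any of
them. The remaining assertions follow.
\end{proof}

\subsection{A universal perturbation}
\label{sub:universal}

We embed $F'$, while it is being generated, in a graph $\Gamma$ whose law does
not depend on $A$. Vertices of large degree are provided on a dyadic scale, a
familiar feature of universal graphs for trees (see, for example,
\citealp{CG83}).

Let $K=R\log^7n$, and let $k$ be the power of two in
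$[R\log^5n,2R\log^5n)$. The graph $\Gamma$ has \emph{hubs} $1,\dots,4k$ and
$m_0=n+\lceil(c_1+1)n\delta\log^2n\rceil$ \emph{bulk} vertices. Its edges are
independent. Hubs $i$ and $j$ are adjacent with probability
$\min\{1,K/(ij)\}$. Hub $i$ and a bulk vertex are adjacent with probability
$1-e^{-w_i}$, and two bulk vertices with probability $1-e^{-w}$, where
\[
w_i=\frac K{2in},\qquad w=(1+\delta)r.
\]

\begin{lemma}
\label{lem:embed}
$\PP(\Gamma\in\bar A)\to1$.
\end{lemma}
\begin{proof}
For each power of two $d\leq k$, let $I_d$ consist of the $2k/d$ hubs $i$ with
$2k/d<i\leq4k/d$.

{\it Reserved neighbours.} For each $d$ and each $i\in I_d$ in turn, reserve
$d$ bulk neighbours of $i$ that have not been reserved before. In total this
uses $O(k\log n)=o(n\delta)$ vertices. At each turn, the number of available
neighbours is binomial with mean at least $nw_i/4\geq d\log^2n/64$. All
reservations therefore succeed with probability $1-o(1)$. The other bulk
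vertices form the \emph{pool}.

{\it Planted vertices.} Fix a rooted spanning forest of $C$. Call the
endpoints of the remaining edges of $C$ \emph{special}; there are at most
$2\ell$ of them. Define the weight of a planted vertex as the least power of
two that exceeds its number of children, counted in both this forest and its
own tree. For a special vertex, require also that the weight is at least
$k/(8\ell)$. The weight is known when the vertex becomes planted.

By lemma~\ref{lem:regrow} and Markov's inequality, with probability $1-o(1)$
there are $O(R\log^3n)$ planted vertices and $F'$ satisfies {\it (i)} and
{\it (ii)} of lemma~\ref{lem:mu}. Call this event $E$. On $E$, the total
weight is at most $O(R\log^4n)+k/2\leq k$.

We place each planted vertex of weight $d$ on an unused hub of $I_d$, starting
with $C$ and always placing parents before children. On $E$, at most half of
each $I_d$ is ever used. A root may take any unused hub of its class. To place
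a child of weight $d'$ whose parent is at $i\in I_d$, examine unused hubs of
$I_{d'}$ not yet examined from $i$, until a neighbour of $i$ is found. No pair
is examined twice, and each trial succeeds with probability at least
$\min\{1,Kdd'/(16k^2)\}$. If this minimum is one, the search cannot fail on
$E$. Otherwise, failure on $E$ means that the first $k/d'$ trials from $i$
into $I_{d'}$ had fewer than $d$ successes. The comparison binomial variable
has mean $Kd/(16k)\geq d\log^2n/32$. By Chernoff's bound and a union bound
over $i$ and $d'$, such a failure has probability $o(1)$.

Special vertices are placed on hubs of index at most $32\ell$. Since
$L^2\leq R$, we have $(32\ell)^2\leq K$, so these hubs are pairwise adjacent.
All edges of $C$ are thus present.

{\it Fresh trees.} Place the root of a fresh tree on an unused reserved
neighbour of its parent's hub. If it has no parent, remove any vertex from the
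pool and use that. We generate the rest of the tree from the edges between
bulk vertices. Represent each such pair by a Poisson process of rate $w$ on
$[0,1]$, the edge being present if the process has a point.

Suppose that the current tree has label $y$. To generate the children of a
vertex, run through $[0,1]$ and watch the pairs joining it to the current pool
$U$. Accept each point with probability $\tau y/(w|U|)$. On acceptance, the
other endpoint becomes a child and leaves the pool. As long as
$|U|\geq y/r+1$, this rule is well defined and the accepted points form a
Poisson process of rate $\tau y$. No pair is watched twice. Each fresh tree
therefore has the required conditional law given the past.

If any part of the embedding fails, finish the regrowth with independent
randomness, so that lemma~\ref{lem:regrow} applies in all cases. Trees are
treated by decreasing label, and fresh trees remain in $F'$. On $E$, while
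label $y$ is being treated, the pool thus has size at least
\[
m_0-o(n\delta)-S(y)\geq y/r+1,
\]
by lemma~\ref{lem:mu}{\it (i)} and $\kappa/r\leq n$. So with probability
$1-o(1)$, $\Gamma$ contains a copy of $F'\in\bar A$.
\end{proof}

\begin{theorem}
\label{thm:universal}
Let $0<\lambda\leq1$ and $\log n\leq L\leq n^{1/4}$, and let $(Q_n)\in\scrI$
be given by (\ref{eq:universal}). Then
\[
Q_n\contig\exp\bigl(n^{1/3}L^{2/3}\log^{11}n\bigr)P_n,
\]
and $Q_n(A_n)\to1$ for every sequence of increasing graph properties with
$P_n(A_n)\geq e^{-L}$. In particular, no such sequence is
$(n^{1/3}L^{2/3}\log^{11}n)$-stable.
\end{theorem}
\begin{proof}
In lemma~\ref{lem:rate}{\it (i)} we have $n\epsilon^2=R\log^8n$ and
$\log n\sum b_{ij}=O(R\log^{10}n)$, which proves the first assertion.

Apply lemma~\ref{lem:squeeze} to $\Gamma=\Gamma(m_0,1)$, with $m_1=n-4k$ and
$t=1+\delta\log^{7/2}n$. Here $m_0w+\sum_iw_i=O(1)$ and
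$m_0-m_1=O(n\delta\log^2n)$, so the error term is at most
$n\exp(-c\log^{3/2}n)$ for some $c>0$. By lemma~\ref{lem:embed}, the
$n$-vertex graph $\Gamma(m_1,t)$ lies in $A$ with probability $1-o(1)$. Number
its bulk vertices $4k+1,\dots,n$. Since $tw\leq(\lambda+\delta\log^4n)/n$ and
$tw_i\leq K/(ij)$ for $j\leq n$, its edge probabilities are at most those in
(\ref{eq:universal}). As $A$ is increasing, $Q_n(A)\to1$.
\end{proof}

\begin{remark}
Both changes to $p$ in (\ref{eq:universal}) are needed, already for
$L=3\log n$. A homogeneous perturbation with bounded mean degree does not make
a complete subgraph on four vertices likely, although that event has
$P_n$-probability of order $n^{-2}$. The term $K/(ij)$ alone adds only
$n^{1/3+o(1)}$ edges, which does not change the limit law of the standardized
edge count.
\end{remark}

\subsection{Sharpness of the rate and of the assumptions}
\label{sub:sharp}

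In this subsection $\lambda>0$ is arbitrary. Let $D_i$ be the degree of vertex
$i$ and $\pi_j=P_n(D_i\geq j)$. We use $\pi_d\leq\lambda^d/d!$ and, for
$1\leq j\leq d\leq\log n$,
\begin{equation}
\label{eq:ratio}
\frac{\pi_{j-1}}{\pi_j}\leq1+\frac{P_n(D_i=j-1)}{P_n(D_i=j)}\leq c_2d.
\end{equation}
For $(Q_n)\in\scrI$, put $h_i=\sum_{j\neq i}(\sqrt{q_{ij}}-\sqrt p)^2$ and
$h=\frac12\sum_ih_i$. By the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:row}
x_i:=\sum_{j\neq i}|q_{ij}-p|\leq h_i+2\sqrt{\lambda h_i}.
\end{equation}

\begin{theorem}
\label{thm:sharp}
Let $\lambda>0$, and let $L\to\infty$ with $L\leq n^{1/4}$. There are
increasing graph properties $A_n$, with $P_n(A_n)\geq e^{-L}$ for large $n$,
that are $(n^{1/3}L^{2/3}/\log^3n)$-stable.
\end{theorem}
\begin{proof}
Let $d$ be the least integer with $M:=n\pi_d\leq n^{2/3}L^{1/3}$. Then
$d=o(\log n)$, and $M\geq n^{2/3}L^{1/3}/(c_2d)$ by (\ref{eq:ratio}). Let $N$
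be the number of vertices of degree at least $d$, and define
\[
A_n=\bigl\{N\geq M+\sqrt{ML}/13\bigr\}.
\]
Each edge affects two degrees. For any law $Q$ with independent edges and
$M_Q=\EE_QN$, Finner's inequality therefore gives
\begin{equation}
\label{eq:mgf}
\EE_Qe^{\theta(N-M_Q)}\leq
\exp\bigl(\tfrac12M_Q(e^{2\theta}-1-2\theta)\bigr)\leq e^{2M_Q\theta^2},
\qquad0\leq\theta\leq\tfrac12.
\end{equation}
Take $\theta=(L/(10M))^{1/2}=o(1)$ and $W=e^{\theta(N-M)}$. By Harris's
inequality,
\[
\EE_{P_n}W\geq e^{-\theta M}\bigl(1+\pi_d(e^\theta-1)\bigr)^n
\geq e^{M\theta^2/3}=e^{L/30},
\]
while $\EE_{P_n}W^2\leq e^{4L/5}$ by (\ref{eq:mgf}). The Paley-Zygmund
inequality yields $P_n(W\geq\frac12e^{L/30})\geq\frac14e^{-4L/5}\geq e^{-L}$.
On that event $N-M\geq L/(40\theta)\geq\sqrt{ML}/13$. Hence
$P_n(A_n)\geq e^{-L}$.

Now let $R=n^{1/3}L^{2/3}$, and let $(Q_n)\in\scrI$ satisfy
$Q_n\contig\exp(R/\log^3n)P_n$. By lemma~\ref{lem:rate}{\it (ii)},
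$h\leq2R/\log^3n$. Under $Q_n$, the degree $D_i$ is dominated by a
$\mathrm{Bin}(n-1,p)$ variable plus independent Bernoulli variables with means
$(q_{ij}-p)_+/(1-p)$. So by (\ref{eq:ratio}),
\[
Q_n(D_i\geq d)\leq\sum_{t\geq0}\pi_{d-t}\frac{(2x_i)^t}{t!}
\leq\pi_d\,e^{2c_2dx_i}.
\]
If $h_i\leq d^{-2}$, this is $\pi_d(1+O(d\sqrt{h_i}))$ by (\ref{eq:row}). At
most $2hd^2$ vertices have $h_i>d^{-2}$. Therefore
\[
M_{Q_n}-M\leq O\bigl(Md\sqrt{h/n}\bigr)+2hd^2=o(\sqrt{ML}),
\]
where we used $MR\leq nL$, $\sqrt{ML}\geq R/\sqrt{c_2d}$ and $d=o(\log n)$.
Finally, (\ref{eq:mgf}) with $\theta=\sqrt{L/M}/112$ gives
\[
Q_n(A_n)\leq\exp\bigl(4M\theta^2-\theta\sqrt{ML}/14\bigr)=e^{-L/3136}\to0.
\qedhere
\]
\end{proof}

The next two sequences of events have probability at least $1/n$ and are
nevertheless $(n/\log^3n)$-stable. So neither assumption on $A_n$ can be
dropped from theorem~\ref{thm:universal} or theorem~\ref{thm:super}. In both
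examples, lemma~\ref{lem:rate}{\it (ii)} allows us to assume
$h\leq2n/\log^3n$.

\begin{example}{\it (A decreasing graph property)}\\
Let $d$ be least with $n\pi_d\leq\frac12\log n$, and let $A_n$ be the event
that all degrees are less than $d$. Then $d=o(\log n)$, so $n\pi_d\to\infty$
by (\ref{eq:ratio}). Harris's inequality gives $P_n(A_n)\geq1/n$. At least
half of the vertices have $h_i\leq4h/n$, and hence $dx_i=o(1)$. For such a
vertex, condition on $D_i\geq d$ under $P_n$ and choose $d$ of its edges at
random. When the graph is thinned to edge probabilities $\min\{p,q_{ij}\}$,
one of these edges is lost with probability $O(dx_i)$. Thus
$Q_n(D_i\geq d)\geq\pi_d/2$, and Finner's inequality gives
$Q_n(A_n)\leq e^{-n\pi_d/8}\to0$.
\end{example}

\begin{example}{\it (An increasing event that depends on labels)}\\
This is a version of the tribes function of \citet{BL89}. Take
$B=\lfloor\binom n2/b\rfloor$ disjoint blocks of $b$ vertex pairs, with $b$
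maximal subject to $B(1-p)^b\geq\frac12\log n$. Then $bp=O(\log n)$ and
$B(1-p)^b\sim\frac12\log n$. The event $A_n$ that each block contains an edge
has probability $n^{-1/2+o(1)}$. At least half of the blocks contribute
$O(\log^{-2}n)$ to $h$. On each of them $\sum|q_{ij}-p|=o(1)$, as in
(\ref{eq:row}), so it is empty with $Q_n$-probability at least
$\frac12(1-p)^b$. By independence, $Q_n(A_n)\leq n^{-1/8}$.
\end{example}

\section{Stability in supercritical \ER\ graphs}
\label{sec:super}

For $\lambda>1$ the core has linear size, so it cannot be planted cheaply. We
raise the probability of $A$ in small steps instead. Suppose that a graph
lacks one edge to belong to $A$. We move an endpoint of that edge to a new
hub, and resample its neighbours so that the hub is adjacent to all but at
most one of them. The exceptional neighbour is moved next, and so on. Either
this ends, or it finds many vertices any one of which would complete the
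property. In the latter case, one more hub is likely to be adjacent to one of
them.

In this section $\lambda>0$ is arbitrary, $\log n\leq L=n^{o(1)}$, and $A$ is
an increasing graph property with $P_n(A)\geq e^{-L}$. The parameters are now
\[
\delta=n^{-1/16},\qquad m=\lceil n^{3/16}\rceil,\qquad\Delta=10L,\qquad
\beta=\frac\delta{2560L\log n}.
\]
Set aside $\lceil n^{1/3}\rceil$ vertices of $[n]$, and let $V$ contain the
rest. A \emph{scaffold} is a graph $H$ on $[n]$, with a set of hubs outside
$V$, such that the hubs form a clique and every edge contains a hub. For
$p\leq s\leq2p$, let $P^s$ be the law of the \ER\ graph on $V$ with edge
probability $s$, and put
\[
u(H,s)=P^s(G:G\cup H\in A).
\]
Writing $u=u(H,s)$, call $(H,s)$ \emph{slow} if
\begin{equation}
\label{eq:slow}
\tfrac12e^{-L}\leq u\leq1-\frac1{\log n},\qquad
s\,\frac{\partial u}{\partial s}\leq\frac{u(1-u)}\delta.
\end{equation}

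\subsection{Matching and resampling}

The first lemma is a weighted form of the principle that small total influence
forces a large boundary \citep{Margulis74,Talagrand93}. For a version with
matchings on the uniform cube, see \citet{CS16}.

\begin{lemma}
\label{lem:matching}
Let $(H,s)$ be slow. There is a measure $\omega$ on pairs $(G,Z)$ of graphs on
$V$, with total mass at least $8\beta u$ and both marginals at most $P^s$,
such that on its support $Z$ is $G$ plus one edge, $G\cup H\notin A$,
$Z\cup H\in A$, and $Z$ has maximum degree at most $\Delta$.
\end{lemma}
\begin{proof}
Let $f(G)=1_{\{G\cup H\in A\}}$ and $\gamma=u(1-u)\geq e^{-2L}$. Order the
edge indicators $x_e$, and let $g_e\in[0,1]$ be the conditional expectation of
$\nabla_ef$ given the indicators preceding $e$ (see
appendix~\ref{app:ineq} for the notation). The Doob decomposition is
$f-u=\sum_e(x_e-s)g_e$, so
\[
\gamma=s(1-s)\sum_e\EE[g_e\nabla_ef].
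\]
By (\ref{eq:slow}) and the Margulis-Russo formula, the terms with
$g_e<\delta/2$ contribute at most $\gamma/2$. Give each pair $(G,G+e)$ with
$f(G)=0$ and $f(G+e)=1$ the mass $sP^s(G)\,g_e1_{\{g_e\geq\delta/2\}}$. The
total mass is at least $\gamma/2$. The value of $g_e$ is the same at $G$ and
$G+e$, and $sP^s(G)\leq P^s(G+e)$. Both marginals therefore have density at
most $\min\{\binom n2,2\Sigma/\delta\}$ with respect to $P^s$, where
\[
\Sigma=\sum_e(s+x_e)g_e^2.
\]
Each term of $\Sigma$ is at most two. Given any initial segment of the
indicators, the remaining terms have expected sum $2/(1-s)$ times the
conditional variance of $f$, which is at most one. Markov's inequality, applied
at the successive times when the partial sum passes a multiple of four, gives
$P^s(\Sigma\geq4j)\leq2^{-j}$. Also, some degree exceeds $\Delta$ with
probability at most $n(2e\lambda/\Delta)^\Delta$. The graphs with $\Sigma>40L$
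or with a degree above $\Delta$ thus have probability at most $e^{-6L}$.
Discarding the pairs that involve such a graph loses mass at most
$n^2e^{-6L}\leq\gamma/4$. Multiply the remaining measure by $\delta/(80L)$.
Its mass is then at least $\gamma\delta/(320L)\geq8\beta u$.
\end{proof}

An \emph{$s$-random} subset of a finite set contains each element
independently with probability $s$. The resampling below is the one that
\citet{MNSZ22} use to prove the spread lemma of \citet{ALWZ21}. We need a bound
suited to measures of small total mass.

\begin{lemma}
\label{lem:resample}
Let $\nu$ be a measure on sets of size at most $\Delta$, bounded above by the
law of an $s$-random set. Draw $Y$ from $\nu$, let $N$ be an independent
$q$-random set, and draw $Y'$ from the conditional law of $Y$ given $Y\cup N$.
Then $Y'$ has distribution $\nu$, and the event $|Y'\setminus N|\geq2$ has
mass at most
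\[
(\Delta s/q)^2\,\PP(U\text{ contains a set in the support of }\nu),
\]
where $U$ is the union of independent $s$-random and $q$-random sets.
\end{lemma}
\begin{proof}
The first assertion holds by construction. Since $Y'\subseteq Y\cup N$, we
have $Y'\setminus N\subseteq Y'\cap Y$. Keep the rule that produces $Y'$ from
$Y\cup N$, letting it produce nothing when $Y\cup N$ contains no set in the
support of $\nu$. If we now replace $\nu$ by the $s$-random law when drawing
$Y$, the mass of $\{|Y'\cap Y|\geq2\}$ can only increase. After this
replacement, given $Y\cup N$ and $Y'$, the elements of $Y\cup N$ belong to $Y$
independently with probability $s/(s+q-sq)\leq s/q$. A union bound over the
pairs in $Y'$ finishes the proof.
\end{proof}

\subsection{Perturbation by planted hubs}

\begin{lemma}
\label{lem:boost}
Let $(H,s)$ be slow, and suppose that at least $m+1$ vertices outside $V$ are
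not hubs. There is a scaffold $H'\supseteq H$, with $m+1$ more hubs and at
most $n^{13/16+o(1)}$ more edges, such that $u(H',s)\geq(1+\beta)u(H,s)$.
\end{lemma}
\begin{proof}
Put $q=s\Delta\sqrt{mn/\beta}=n^{-3/8+o(1)}$. Let $N_1,\dots,N_m$ be
$q$-random subsets of $V$ and let $N_*$ be $(1/m)$-random, all independent.
Form $H'$ by adding hubs $z_1,\dots,z_m,z_*$ to the clique, joining $z_j$ to
$N_j$, and joining $z_*$ to $N_*\cup N_1\cup\dots\cup N_m$. Write $u=u(H,s)$
and $\bar u=\EE\,u(H',s)$. We show that $\bar u\geq(1+2\beta)u$.

Draw $(G,Z_0)$ from the measure $\omega$ of lemma~\ref{lem:matching},
independently of $H'$. Let $b_0$ be an endpoint of the edge in which they
differ. For $j=0,\dots,m-1$, let $\omega_j$ be the distribution of $(Z_j,b_j)$
on the runs that have not yet stopped, and perform the following step. Let $Y$
be the neighbourhood of $b_j$ in $Z_j$. Draw $Y'$ from the conditional law of
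$Y$, under $\omega_j$ and the law of $N_{j+1}$, given
\[
b_j,\qquad Z_j-b_j,\qquad Y\cup(N_{j+1}\setminus\{b_j\}).
\]
Replace $Y$ by $Y'$ to obtain $Z_{j+1}$. There are three cases.
\begin{itemize}
\item If $Y'\setminus N_{j+1}\subseteq\{b_0,\dots,b_{j-1}\}$, stop with
\emph{success}.
\item Otherwise, if $|Y'\setminus N_{j+1}|\geq2$, stop with \emph{failure}.
\item Otherwise, let $b_{j+1}$ be the only element of $Y'\setminus N_{j+1}$,
and continue.
\end{itemize}
The pair $(Z_{j+1},b_j)$ again has distribution $\omega_j$, and stopping only
removes mass. By induction, the graph marginal of each $\omega_j$ is bounded
by that of $\omega_0$. In particular it is at most $P^s$, and every $Z_j$
produced has maximum degree at most $\Delta$ and satisfies $Z_j\cup H\in A$.

{\it Failures.} Fix $j$, a vertex $b$ and a graph $G_0$ on $V\setminus\{b\}$.
Restrict $\omega_j$ to $\{b_j=b,\ Z_j-b=G_0\}$ and divide by
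$P^s(G:G-b=G_0)$. The resulting measure $\nu$ on neighbourhoods of $b$
satisfies the assumptions of lemma~\ref{lem:resample}. If $U$ contains a set
in its support, then $G_0\cup H$ with $b$ joined to $U$ lies in $A$. Since
$s\leq q$, we may couple so that $U\subseteq N_1\cup N_2$. Exchanging $b$ and
$z_*$ then shows that $G_0\cup H'\in A$, because $z_*$ is adjacent to all
other hubs. Summing over $G_0$, $b$ and $j$, the total mass of failure is at
most
\[
mn(\Delta s/q)^2\,\bar u=\beta\bar u.
\]

{\it The other runs.} Suppose that step $j$ is performed and does not fail.
The vertices $b_0,\dots,b_j$ are distinct. In $Z_{j+1}\cup H$, exchange $b_i$
with $z_{i+1}$ for all $i\leq j$. The result lies in $A$, and we claim that all
its edges belong to $G\cup H'$, except possibly $z_{j+1}b_{j+1}$ if the run
continues. Indeed, edges avoiding $b_0,\dots,b_j$ were never resampled and lie
in $G\cup H$. Edges from a $b_i$ to another such vertex, or to an old hub, are
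mapped into the clique. Any other edge at $b_i$ was chosen at step $i$. Its
other endpoint therefore lies in $N_{i+1}$, unless $i=j$ and that endpoint is
$b_{j+1}$.

So success implies $G\cup H'\in A$. The same holds if $b_{j+1}\in N_*$, since
$z_*$ can then take the place of $z_{j+1}$. A run that never stops produces
distinct vertices $b_1,\dots,b_m$, independently of $N_*$. One of them lies in
$N_*$ with probability $1-(1-1/m)^m\geq\frac12$. Recall that $G\cup H\notin A$
and that the distribution of $G$ is at most $P^s$. It follows that
\[
\bar u-u\geq\tfrac12(8\beta u-\beta\bar u),
\]
and hence $\bar u\geq(1+2\beta)u$.

Except with probability at most $e^{-\sqrt n}\leq\beta u$, we have
$|N_*|\leq2n/m$ and $|N_j|\leq2qn$ for all $j$. Some realization obeying these
bounds therefore has $u(H',s)\geq(1+\beta)u$. It adds
$O(mqn+n/m+mn^{1/3})=n^{13/16+o(1)}$ edges.
\end{proof}

\begin{theorem}
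\label{thm:super}
Let $\lambda>0$, and let $A_n$ be increasing graph properties with
$P_n(A_n)\geq e^{-L}$, where $\log n\leq L=n^{o(1)}$. There are graphs $H_n$
on $[n]$ with at most $n^{7/8+o(1)}$ edges, and
$0\leq\epsilon_n\leq n^{-1/16+o(1)}$, with the following property. The law
$Q_n$ of the union of $H_n$ and the \ER\ graph with edge probability
$(\lambda+\epsilon_n)/n$ satisfies
\[
Q_n(A_n)\to1,\qquad Q_n\contig\exp\bigl(n^{7/8+o(1)}\bigr)P_n.
\]
\end{theorem}
\begin{proof}
Apply lemma~\ref{lem:squeeze} without hubs, with $w=-\log(1-p)$, $m_0=n$,
$m_1=|V|$ and $t=1+n^{-1/2}$. The error is at most $n\exp(-cn^{1/6})$ for some
$c>0$, and $1-e^{-tw}\leq tp$. So the empty scaffold satisfies
$u(\emptyset,tp)\geq\frac12e^{-L}$.

Start from this pair, and proceed as follows until $u\geq1-1/\log n$. If
$(H,s)$ is slow, apply lemma~\ref{lem:boost}. Otherwise, increase $s$ until the
pair becomes slow or the target is reached. While $s$ increases,
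$d\log u/d\log s\geq1/(\delta\log n)$. As $\log u$ can rise by at most $L+1$,
the total increase of $\log s$ is at most $(L+1)\delta\log n$. For the same
reason, lemma~\ref{lem:boost} is applied $O(L/\beta)=n^{1/16+o(1)}$ times.
Thus $s$ stays below $2p$, and at most $n^{1/4+o(1)}$ hubs are used, so every
step can be carried out. The final scaffold has at most
$n^{1/16+13/16+o(1)}$ edges. Lemma~\ref{lem:rate}{\it (i)} gives the stated
rate.
\end{proof}

\section{Conclusions and discussion}
\label{sec:disc}

Remote contiguity uses only the probability of an event, and turns a bound
$o(e^{-L})$ into $L$-stability. For increasing graph properties, with
$\lambda\leq1$ and $\log n\leq L\leq n^{1/4}$, full knowledge of the event can
improve $L$ to $n^{1/3}L^{2/3}$ and no further, up to logarithmic factors. The
same graph (\ref{eq:universal}) is the obstruction for all these properties.
For example, let $\lambda\leq1$ and $L=c\log n$ with $c\geq1$. In that graph,
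any given increasing graph parameter reaches its original upper
$n^{-c}$-quantile with probability tending to one. This applies to the size of
the largest component, the length of the longest path and the number of
cycles.

For $\lambda>1$ and $L=n^{o(1)}$, theorems~\ref{thm:sharp}
and~\ref{thm:super} place the optimal exponent between $1/3$ and $7/8$. We
expect $1/3$, but have not proved it. The proof of lemma~\ref{lem:regrow}
relies on the fact that changing a subtree cannot affect whether its ancestors
are pivotal, and we know no substitute for this inside a core of linear size.
We also do not know whether a single perturbation at a rate
$\exp(-n^{1-c})$, with $c>0$, serves all these properties when $\lambda>1$.
No attempt has been made to optimize the powers of $\log n$.

\appendix

\section{Inequalities for independent edges}
\label{app:ineq}

Let $(x_e)$ be finitely many independent Bernoulli variables with means $q_e$.
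For a function $f$ of these variables, $\nabla_ef$ denotes its value at $x_e=1$
minus its value at $x_e=0$. We use the following standard facts.
\begin{itemize}
\item {\it Margulis-Russo formula} \citep{Margulis74,Russo81}:
$\partial\EE f/\partial q_e=\EE\nabla_ef$.
\item {\it Poincar\'e inequality}:
$\operatorname{Var}f\leq\sum_eq_e(1-q_e)\EE(\nabla_ef)^2$.
\item {\it Harris's inequality} \citep{Harris60}: if the functions $f_i\geq0$
are all increasing or all decreasing, then
$\EE\prod_if_i\geq\prod_i\EE f_i$.
\item {\it Finner's inequality} \citep{Finner92}: if each variable enters at
most two of the functions $f_i\geq0$, then
$\EE\prod_if_i\leq\prod_i(\EE f_i^2)^{1/2}$.
\end{itemize}

\section{Trading vertices for edge probability}
\label{app:squeeze}

Let $\Gamma(m,t)$ be a graph with independent edges on a fixed set of hubs and
$m$ bulk vertices. The probabilities of edges between hubs are fixed. Hub $i$
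and a bulk vertex are adjacent with probability $1-e^{-tw_i}$, and two bulk
vertices with probability $1-e^{-tw}$. Put $u(m,t)=\PP(\Gamma(m,t)\in\bar A)$,
with $\bar A$ as in section~\ref{sec:prelim}.

\begin{lemma}
\label{lem:squeeze}
Let $1\leq m_1<m_0$, $1\leq t\leq2$ and $m_0w+\sum_iw_i\leq c_0$. With
$c=\frac12e^{-2c_0}$,
\[
u(m_0,1)\leq u(m_1,t)+(m_0-m_1)\,t^{-cm_1/(m_0-m_1)}.
\]
\end{lemma}
\begin{proof}
Let $m_1<m\leq m_0$ and $1\leq s\leq2$, and let $f$ be the indicator of
$\bar A$ for $\Gamma(m,s)$. Fix a bulk vertex $j$ and condition on the pairs
not containing it. Suppose that the graph without $j$ is not in $\bar A$, and
let $\pi$ be the conditional mean of $f$. Since $j$ is isolated with
probability at least $e^{-2c_0}$, we have $e^{-2c_0}\pi\leq\pi(1-\pi)$. Apply
the Poincar\'e inequality to the pairs at $j$, use
$q_e(1-q_e)\leq s\,\partial_sq_e$, and average. This gives
\[
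e^{-2c_0}\bigl(u(m,s)-u(m-1,s)\bigr)\leq
\sum_{e\ni j}s\,\partial_sq_e\;\EE\nabla_ef.
\]
Summing over $j$ counts each pair at most twice, so by the Margulis-Russo
formula,
\[
s\,\partial_su(m,s)\geq cm\bigl(u(m,s)-u(m-1,s)\bigr).
\]
Fix $s'\in[1,2]$ and put $y(s)=u(m,s)-u(m-1,s')$. On $[1,s']$ we have
$sy'(s)\geq cm\,y(s)$, so $s^{-cm}y(s)$ is non-decreasing. As $y(s')\leq1$,
\[
u(m,s)\leq u(m-1,s')+(s/s')^{cm},\qquad1\leq s\leq s'.
\]
Apply this $m_0-m_1$ times, each time with $s'/s=t^{1/(m_0-m_1)}$.
\end{proof}

\end{document}
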